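# Linear Hidden Markov Models are Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear hidden Markov model has a single chain of states, each of which either repeats or passes control to its successor. It describes a template observed under a random time warp. We show that these models cannot be learned from samples in polynomial time unless noisy parities can. This holds for four output letters, known self-loop probabilities all equal to 1/2, any fixed total variation error below one, and any hypothesis whose probabilities can be evaluated efficiently. If noisy parities are subexponentially hard, no learner for $n$ states runs in time $n^{o(\log n/\log\log n)}$. For statistical query algorithms and error $1/n$, a bound of the same order holds unconditionally. In contrast, $O(n\log n)$ samples suffice for fixed error when computation is unrestricted.

## 1 Introduction

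Hidden Markov models (HMMs) are a standard description of sequential data. In speech and handwriting recognition, their states are commonly arranged in a line, and the only allowed moves are to stay or to advance by one [10, 19]. Such *linear* HMMs are the probabilistic counterpart of a template under dynamic time warping [12].

General HMMs are hard to learn because they can generate noisy parities [15, 17]. That construction keeps a running parity on parallel tracks of states, so it needs a transition graph that branches. A linear HMM does not branch. Every run visits every state in the same order, and the current state says nothing about the letters emitted by earlier states. To our knowledge, it has been unknown whether this restriction permits polynomial-time learning.

This article gives a negative answer. It makes three contributions.

*Hardness of learning.* Theorem 3.1 rules out polynomial-time learning under the noisy parity assumption that is used for general HMMs. The learner knows the entire transition matrix and need not output an HMM.

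*Parities stored in the time warp.* We keep the running parity in the offset between time and state. This offset affects the length of the output, so a naive encoding can be broken by regression. We modulate the template by slow waves whose frequencies satisfy no short integer relation. This suppresses the low-order correlations with the secret and preserves an inverse-polynomial fraction of the parity signal.

*An unconditional bound.* Theorem 3.2 gives a superpolynomial lower bound for statistical query algorithms without any complexity assumption.

Section 2 defines the models and the learning problem. Section 3 states the results and describes the construction. Section 4 lists the questions that remain. Appendix A contains the proofs.

### Related Work

**Lower bounds.** The closest results are the noisy parity reductions of Kearns et al. [15] and of Mossel and Roch [17]. We use their source problem and the notion of an evaluator from [15]. Their automata can be ordered from left to right, but only with transitions that skip states. Abe and Warmuth [1] prove that approximate maximum likelihood training is hard for arbitrary data and growing alphabets. Here the alphabet is fixed and the data come from the model.

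**Learning algorithms.** Spectral methods require rank conditions that force the alphabet to be at least as large as the state space [11, 17]. Sharan et al. [21] treat small alphabets for certain sparse chains with random emissions. Other algorithms use conditional queries [13, 16]. Angluin et al. [2] learn shuffle ideals, which are accepted by deterministic chain automata, under the uniform distribution. None of these results covers linear HMMs with arbitrary emissions and ordinary samples.

**Trace reconstruction.** Random misalignment damps the oscillating components of a sequence. This fact underlies the lower bounds for mean-based trace reconstruction [7, 18] and for recovering a string of probabilities [20], and we use it as well. Those bounds concern recovery of the underlying sequence. They do not make the output distribution hard to learn.

## 2 Linear Hidden Markov Models

This section introduces the models, the learning task, and the hardness assumption.

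### 2.1 Models

A *linear HMM* has states $0,\dots,n-1$. Each state has an emission distribution and a self-loop probability. In this article, all self-loop probabilities are $1/2$. The hidden path is therefore

$$X_0=0,\qquad X_{t+1}=X_t+\xi_t,$$

where the $\xi_t$ are independent fair bits. At every time $t$ with $X_t<n$, state $X_t$ independently emits one letter. The output is the resulting finite word. We use the alphabet $\{0,1,+,-\}$ and identify the *signs* $\pm$ with $\pm1$.

A *template model* is specified by a rate $\rho\in(0,1)$ and a *template* $F:\{0,\dots,n-1\}\to[-1,1]$. With probability $1-\rho$, state $u$ emits $u \bmod 2$. Otherwise it emits a random sign with mean $F(u)$.

### 2.2 Learning

A *learner with error $\varepsilon$ and time $\tau(n)$* receives $n$ and independent words from an unknown model. It runs in time $\tau(n)$. With probability at least $2/3$, it returns an *evaluator* for a distribution $Q$ within total variation distance $\varepsilon$ of the model. An evaluator is a program that computes $Q(w)$ in time $\tau(n)\operatorname{poly}(|w|)$. Examples are HMMs of any topology and autoregressive predictors.

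A *statistical query algorithm* [14] receives no words. It submits functions from words to $[-1,1]$ and obtains their expectations up to an additive *tolerance*. Its computation is unrestricted.

### 2.3 Noisy Parities

For $\theta\in\{\pm1\}^r$ and $c\in\{0,1\}^r$, let $\theta^c=\prod_k\theta_k^{c_k}$. Fix a constant $\eta\in(0,1)$. A *noisy parity example* is a pair $(c,z)$ with $c$ uniform, $z\in\{\pm1\}$, and $\mathbb E[z\mid c]=\eta\,\theta^c$. In a *null example*, $z$ is uniform and independent of $c$.

The problem LPN is to distinguish, with advantage at least $1/2$, a source of noisy parity examples with a random secret $\theta$ from a source of null examples. It is polynomially equivalent to recovering $\theta$ [4]. The algorithm of [5] solves it in time $2^{O(r/\log r)}$.

## 3 Lower Bounds for Learning

This section states the two theorems and the propositions on which they rest.

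### 3.1 Main Results

**Theorem 3.1.** *Fix $\varepsilon,\eta\in(0,1)$. Consider linear HMMs with $n$ states, four letters, and all self-loop probabilities $1/2$.*

1. *If LPN has no polynomial-time algorithm, then no learner with error $\varepsilon$ runs in polynomial time.*
2. *If LPN has no algorithm with time $2^{r^\nu}$ for some $\nu\in(0,1)$, then no learner with error $\varepsilon$ runs in time $n^{o(\log n/\log\log n)}$.*

**Theorem 3.2.** *There is a constant $c_0>0$ such that the following holds for infinitely many $n$. A statistical query algorithm that learns template models with $n$ states to error $1/n$ makes at least $n^{c_0\log n/\log\log n}$ queries or uses tolerance at most $n^{-c_0\log n/\log\log n}$.*

The obstacle is computational. A word has expected length $2n$, so rounding the emission probabilities gives an $(\varepsilon/10)$-cover of size $(n/\varepsilon)^{O(n)}$. Minimum distance estimation [8] then learns from $O(n\log(n/\varepsilon)/\varepsilon^2)$ words.

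### 3.2 The Hard Templates

**Notation 3.3.** Let $r$ be sufficiently large and let $m$ be an integer with $30\le m\le r^{1/3}$. Put

$$N=r^{20m},\quad M=r^3,\quad d=r^8,\quad \Lambda=N^8,\quad L=N^{17},\quad \ell=N^{40},$$

$$\rho=r/\ell,\qquad \delta=1/N,\qquad T=2(2L+r+2)\ell .$$

We first choose frequencies without short relations.

**Lemma 3.4.** *One can find $v_1,\dots,v_r\in\{1,\dots,N\}$ in time $N^{O(1)}$ such that $\sum_k j_kv_k\neq0$ for every nonzero $j\in\mathbb Z^r$ with at most $2m$ nonzero entries and $\max_k|j_k|\le 2md$.*

Define a wave $\chi$ and an envelope $g$ by

$$\chi(x)=\frac4\pi\sum_{\substack{1\le j<d\\ j\text{ odd}}}\Big(1-\frac jd\Big)\frac{\sin jx}{j},\qquad g(u)=\big(1-\cos^{2d}(\pi u/\ell)\big)^r .$$

The wave is a Fejér mean of the square wave, so $|\chi|\le1$. The envelope takes values in $[0,1]$ and is close to one except near multiples of $\ell$. Let

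$$f_k(u)=(-1)^u\,g(u)\,\chi(2\pi v_ku/\Lambda)\quad(1\le k\le r),\qquad f_0(u)=f_{r+1}(u)=\delta\cos(\pi u/2)\,g(u).$$

For $0\le k\le r+1$, *segment* $k$ consists of the states in $[(L+k)\ell,(L+k+1)\ell)$. Given $\theta\in\{\pm1\}^r$, put $\theta_0=\theta_{r+1}=1$. The template $F_\theta$ equals $\theta_kf_k$ on segment $k$ and zero outside the segments.

Let $B_\theta$ be the output distribution of this template model with $T+1$ states and rate $\rho$. Let $\bar B$ be the average of $B_\theta$ over all $\theta$.

The construction is based on the ambiguity of a subword such as $0{+}0$. Here the path either stayed twice or advanced twice. In segment $k\in\{1,\dots,r\}$, the sign reports which case occurred, masked by $\theta_k$ and by the wave. The two outer segments weakly reveal the state modulo four, and hence the parity of the number of double advances between them. The product of all these reports is therefore correlated with a parity of $\theta$.

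Without the waves, a single report would correlate with the length of the word and disclose $\theta_k$. The zeros before the segments prevent this by making the phases of the waves uncertain. The zeros after the segments keep the end of the word from revealing these phases.

### 3.3 Skeletons

We divide the times $0,\dots,T-1$ into *windows*. These are the *front* $[0,2L\ell)$, the windows $W_k=[2(L+k)\ell,2(L+k+1)\ell)$ for $0\le k\le r+1$, and the remaining *rear*.

A *mark* is a time at which a sign is emitted. Marks in $W_0\cup W_{r+1}$ are *carrier marks*, marks in $W_1\cup\dots\cup W_r$ are *key marks*, and both kinds are *active*. The *skeleton* $S$ is the sequence of the first $T$ letters with every sign replaced by a placeholder. Its distribution does not depend on the template.

A mark $t$ is *regular* if $t-1$ and $t+1$ are unmarked and lie in the same window as $t$. A regular mark is a *slip* if the letters at $t-1$ and $t+1$ agree. Define $a(S)\in\{0,1\}^r$ by

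$$a(S)_k=(\text{number of slips in }W_k)\bmod 2 .$$

It is convenient to select the segment by time instead of by state. In the *windowed experiment*, the path and the marks are drawn as before. A mark $t\in W_k$ receives a sign $\sigma_t$ with mean $\theta_kf_k(X_t)$, and marks in the front and rear receive uniform signs. The outcome is $y=(S,\sigma,X_T)$. Let $P_\theta$ be its distribution and $\bar P$ the average of $P_\theta$ over $\theta$.

The randomized map $\operatorname{Ext}$ turns $y$ into a word. It writes down the first $T$ letters and continues from state $X_T$ with the zero template.

**Proposition 3.5.** $d_{\rm TV}(B_\theta,\operatorname{Ext}P_\theta)\le e^{-r}$ *for every $\theta$.*

### 3.4 Dependence on the Secret

The next result is the core of the argument. Up to a small error, the probability of an outcome depends on $\theta$ only through parities close to $a(S)$. We write $|c\oplus a|$ for the Hamming distance.

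**Proposition 3.6.** *There are real functions $K_c$ of the outcome, for $c\in\{0,1\}^r$, with these properties:*

1. *$K_c(y)=0$ unless $c\ne0$ and $|c\oplus a(S)|\le2m$.*
2. *$|K_c(y)|\le2M\delta\,\bar P(y)$.*
3. *$\big\|P_\theta-\bar P-\sum_c\theta^cK_c\big\|_1\le N^{-2m}$ for every $\theta$.*

The dependence on $\theta$ is nevertheless substantial.

**Proposition 3.7.** $d_{\rm TV}(B_\theta,\bar B)\ge N^{-9}$ *for every $\theta$.*

Since $a(S)$ is nearly uniform, noisy parity examples supply all the information about $\theta$ that is needed to generate words.

**Proposition 3.8.** *There is a sampler with expected time $N^{O(1)}$ that reads examples and outputs a word. On noisy parity examples with secret $\theta$, its output is within distance $2N^{-2m}$ of $B_\theta$. On null examples, it is within distance $2N^{-2m}$ of $\bar B$.*

The size of the model and the strength of the signal are fixed powers of $N$. The simulation error has an exponent that grows with $m$. For large $m$, a polynomial-time learner therefore cannot notice that its samples are simulated.

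## 4 Conclusion

Under the noisy parity assumption, a single chain of states with known transitions is already hard to learn, because the time warp can store a parity. We do not give a matching quasi-polynomial algorithm, and the true complexity may be higher than our bound. Our construction also does not cover two or three letters, or a single Gaussian emission per state.

## A Proofs

### A.1 Notations

Asymptotic notation refers to $r\to\infty$ and is uniform in $m$. We often use

$$N\ge r^{600},\qquad N^{m}=e^{o(r)},\qquad T\le5N^{57}.$$

Let $\kappa=N^{-6}$. Let $V\le(r+1)^{2m}$ be the size of a Hamming ball of radius $2m$ in $\{0,1\}^r$. For an active mark $t$, let $k(t)$ be the index of its window. The slowly varying parts of the $f_k$ are

$$h_k(u)=g(u)\chi(2\pi v_ku/\Lambda)\quad(1\le k\le r),\qquad h_0=h_{r+1}=g .$$

By Hoeffding's maximal inequality,

$$\Pr\Big[\max_{t\le T}|X_t-t/2|>\sqrt{rT}\Big]\le2e^{-2r}.\tag{1}$$

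### A.2 Auxiliary Results

**Proof of Lemma 3.4.** We use the standard greedy construction of Sidon-type sets. There are at most $(r(4md+1))^{2m}<N$ vectors $j$ to consider. Choose $v_1,v_2,\dots$ in order. Each vector whose last nonzero entry has index $k$ excludes at most one value of $v_k$, so an admissible value remains. ∎

**Lemma A.1.** *For $0\le k\le r+1$:*

1. *$|h_k^{(j)}(u)|\le\kappa^j$ for all real $u$ and all $j\ge0$.*
2. *The average of $1-h_k^2$ over any $\ell$ consecutive integers is $O(r^{-3})$.*
3. *$g(u)\le N^{-r}$ if $u$ is within $\sqrt{rT}$ of a multiple of $\ell$.*

*Proof.* The function $h_k$ is a trigonometric polynomial of period $\ell$ bounded by one. Its frequencies are at most $2\pi dN/\Lambda+2\pi rd/\ell\le\kappa$. Bernstein's inequality [22] states that differentiation increases the supremum norm by at most the largest frequency as a factor. This proves the first claim.

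We have $1-g^2\le2r\cos^{2d}(\pi u/\ell)$, and the right side has average $2r\binom{2d}{d}4^{-d}\le2r^{-3}$. Since $\Lambda$ divides $\ell$ and $2dv_k<\Lambda$, the average of $1-\chi(2\pi v_ku/\Lambda)^2$ equals its continuous average, which is

$$\frac8{\pi^2}\sum_{j\ge 1\text{ odd}}\frac{1-(1-j/d)_+^2}{j^2}=O\Big(\frac{\log d}d\Big).$$

The second claim follows from $1-g^2\chi^2\le(1-g^2)+(1-\chi^2)$.

For the third claim, $1-\cos^{2d}x\le dx^2$ gives $g(u)\le(d\pi^2rT/\ell^2)^r\le N^{-r}$. ∎

For a regular mark $t$, we call $b_t=\xi_{t-1}$ its *hidden bit*.

**Lemma A.2.** *Condition on $S$ and on all increments outside the pairs $(\xi_{t-1},\xi_t)$ of regular marks $t$. Then the hidden bits are independent and fair, and for every $s\le T$,*

$$X_s=\mathrm{const}_s+b_s\mathbf 1\{s\text{ is a regular mark}\}+2\sum_{\text{slips }t<s}b_t.\tag2$$

*Proof.* The pairs are disjoint. Complementing both increments of the pair at $t$ changes the parity of the state only at time $t$. It therefore preserves the skeleton and the probability of the path. The pair equals $(b_t,b_t)$ at a slip and $(b_t,1-b_t)$ at any other regular mark. ∎

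A skeleton is *typical* if it has at most $m$ irregular marks, at most $M$ active marks, and between $N^{17}$ and $N^{18}$ slips in each of the front and the rear.

**Lemma A.3.** *A skeleton is typical with probability at least $1-2N^{-10m}$. The coordinates of $a(S)$ are independent and satisfy $|\mathbb E(-1)^{a(S)_k}|\le1/r$. In particular, $p(a):=\Pr[a(S)=a]\le3\cdot2^{-r}$ for all $a$.*

*Proof.* Each time is marked independently with probability $\rho$, independently of the path. Call a time *exposed* if it directly follows a mark or is the first or last time of a window. At least half of the irregular marks occur at exposed times. Whether a time is exposed depends only on earlier marks. Hence the mark indicators at successive exposed times are independent coins of bias $\rho$. The probability that at least $m/2$ of the first $N^{18}$ such coins succeed is at most $(N^{18}\rho)^{m/2}\le N^{-10m}$.

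The total number of marks has mean at most $5rN^{17}$, and the number of active marks has mean $2r(r+2)$. Call a mark $t$ in the interior of its window a *candidate* if $\xi_{t-1}=\xi_t$. The events $\xi_{t-1}=\xi_t$ are independent and have probability $1/2$. A window of length $w$ therefore contains $\operatorname{Bin}(w-2,\rho/2)$ candidates. In the front and rear, the mean is $(1-o(1))rN^{17}$.

By Chernoff bounds, the following all hold except with probability $e^{-r}$: there are at most $N^{18}/2$ marks, there are at most $M$ active marks, and the front and rear each contain at least $N^{17}+m$ candidates. In that case there are at most $N^{18}$ exposed times. The slips are exactly the regular candidates, so the first claim follows.

The bit $a(S)_k$ depends only on the marks and increments indexed by $W_k$, which gives independence. The parity of the number of candidates in $W_k$ has bias $(1-\rho)^{2\ell-2}\le e^{-r}$. It equals $a(S)_k$ unless $W_k$ contains adjacent marks, which has probability at most $2\ell\rho^2$. This gives the bias bound, and then $2^rp(a)\le(1+1/r)^r<3$. ∎

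### A.3 Proof of Proposition 3.5

Use the same path and marks in both experiments, and exclude the event in (1). Then $X_T$ lies beyond the last segment, so the continuations after time $T$ have the same distribution.

At a mark $t<T$, the two sign means agree unless $X_t$ and $t/2$ are separated by a segment boundary. In that case, both means are at most $N^{-r}$ in absolute value by Lemma A.1. The distance is therefore at most $2e^{-2r}+TN^{-r}\le e^{-r}$. ∎

### A.4 Proof of Proposition 3.6

For a set $I$ of active marks, let $\sigma^I=\prod_{t\in I}\sigma_t$, and let $c(I)_k=|I\cap W_k|\bmod2$ for $1\le k\le r$. Let $\mu(S)$ be the number of marks. Expanding the product of the sign probabilities gives

$$P_\theta(S,\sigma,x)=\Pr[S]\,2^{-\mu(S)}\sum_I\sigma^I\theta^{c(I)}C_I,\qquad C_I=\mathbb E\Big[\mathbf 1\{X_T=x\}\prod_{t\in I}f_{k(t)}(X_t)\,\Big|\,S\Big].\tag3$$

The terms with $c(I)=0$ sum to $\bar P$. Call $I$ *bad* if $c(I)\ne0$ and either $I$ contains no carrier mark or $|c(I)\oplus a(S)|>2m$.

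**Lemma A.4.** *For every typical $S$ and every $x$, we have $\sum_{I\text{ bad}}|C_I|\le N^{-5m}$.*

*Proof.* Condition as in Lemma A.2, and write

$$\mathbf 1\{X_T=x\}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\beta(X_T-x)}\,d\beta .$$

By the triangle inequality, it suffices to prove the bound for each $\beta$ with $C_I$ replaced by

$$E_I=\mathbb E_b\Big[e^{i\beta X_T}\prod_{t\in I}f_{k(t)}(X_t)\Big].$$

By (2), the parity of $X_T$ is fixed. Thus $|E_I|$ has period $\pi$ in $\beta$, and we may assume $|\beta|\le\pi/2$.

*Step 1: Large $\beta$.* The hidden bits of the rear slips affect only $X_T$. Averaging over them gives a factor of modulus at most $|\cos\beta|^{N^{17}}$. If $|\beta|>1/\Lambda$, this is at most $e^{-N/2}$, and so $\sum_I|E_I|\le2^Me^{-N/2}\le N^{-5m}$. From now on, assume $|\beta|\le1/\Lambda$.

*Step 2: Separating fast and slow factors.* Write $(-1)^u=i^{2u}$ and $\cos(\pi u/2)=(i^u+i^{-u})/2$. If $I$ contains $s$ carrier marks, then $E_I$ is $\delta^s$ times an average of terms $\mathbb E_b[\phi(b)\Gamma(b)]$, where

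$$\phi(b)=\prod_{t\in I}i^{q_tX_t},\qquad\Gamma(b)=e^{i\beta X_T}\prod_{t\in I}h_{k(t)}(X_t).$$

Here $q_t=2$ for key marks and $q_t=\pm1$ for carrier marks.

By (2), $\phi$ is a product of functions of single bits, each of modulus one. Let $\gamma=|I\cap W_{r+1}|\bmod2$. The factor of a regular key mark $t$ is $(-1)^{b_t}$ if $t$ belongs to

$$J=\big\{t\text{ regular key mark}:\ \mathbf 1\{t\in I\}\ne\gamma\,\mathbf 1\{t\text{ is a slip}\}\big\},$$

and is constant otherwise. Indeed, $t$ itself contributes $(-1)^{b_t}$ if $t\in I$. If $t$ is a slip, every later $t'\in I$ also contributes $(-1)^{q_{t'}b_t}$, and $q_{t'}$ is odd exactly when $t'\in W_{r+1}$.

*Step 3: Sets with $|J|>m$.* Extend $\Gamma$ to real $b$ using (2). It is a product of at most $M+1$ functions whose $j$-th derivatives are bounded by $\kappa^j$. Their arguments are affine in $b$, with coefficients in $[0,2]$. By the product rule, the mixed derivative of $\Gamma$ in the variables of $J$ is bounded by $(2(M+1)\kappa)^{|J|}$.

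Up to sign, the alternating sum of $\Gamma$ over $\{0,1\}^J$ is the integral of this derivative over $[0,1]^J$. Hence

$$|E_I|\le\delta^s\big((M+1)\kappa\big)^{|J|}.$$

The set $I$ is determined by its carrier marks, its irregular key marks, and $J$. Since $M(M+1)\kappa\le N^{-5}/2$, the sets with $|J|>m$ contribute at most

$$(1+\delta)^M\,2^m\sum_{j>m}\big(M(M+1)\kappa\big)^j\le2N^{-5m-5}.$$

*Step 4: Sets with $|J|\le m$.* Suppose that $\gamma=1$. Then $I$ contains a carrier mark, and its key marks differ from the set of key slips in at most $2m$ elements. Thus $I$ is not bad.

It remains to treat $\gamma=0$ and $c(I)\ne0$. In this case $I$ has at most $2m$ key marks. Fix all hidden bits except those of the $H\ge N^{17}$ front slips, and let $Z$ be the sum of the latter. The states $X_T$ and $X_t$ for $t\in I$ have the form $\mathrm{const}+2Z$. In particular, $\phi$ is a constant multiple of either $1$ or $(-1)^Z$.

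Expand each wave and envelope in $\Gamma$ into exponentials. Each mark gives at most $2d(2rd+1)\le N$ terms, with coefficients of modulus at most one. We obtain at most $N^M$ terms, each a multiple of $e^{2i\alpha Z}$ with coefficient of modulus at most one, where

$$\alpha=\beta+\frac{2\pi}\Lambda\sum_kj_kv_k+\alpha',\qquad|\alpha'|\le\frac{2\pi rdM}\ell\le\frac1\Lambda .$$

The integer $j_k$ is a sum of $|I\cap W_k|$ odd integers of absolute value less than $d$. Since $c(I)\ne0$, some $j_k$ is odd. Lemma 3.4 applies and gives $|\sum_kj_kv_k|\ge1$. Consequently, $1/\Lambda\le|\alpha|\le(M+1)\kappa$.

The expectations of $e^{2i\alpha Z}$ and $(-1)^Ze^{2i\alpha Z}$ have moduli $|\cos\alpha|^H$ and $|\sin\alpha|^H$. Both are at most $e^{-N/2}$. All sets of this step together contribute at most $(2N)^Me^{-N/2}\le N^{-5m}/2$. Adding the bound of Step 3 proves the lemma. ∎

We now define $K_c$. Suppose that $S$ is typical, $c\ne0$, and $|c\oplus a(S)|\le2m$. Then let

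$$K_c(y)=\Pr[S]\,2^{-\mu(S)}\sum_I\sigma^IC_I,$$

where the sum runs over the sets $I$ that contain a carrier mark and satisfy $c(I)=c$. In all other cases let $K_c(y)=0$. Property 1 holds by definition.

For a typical skeleton, the terms of (3) missing from $\bar P+\sum_c\theta^cK_c$ are exactly the bad ones. Sum over $\sigma$, $x$ and $S$. By Lemmas A.3 and A.4, the error in Property 3 is at most

$$(T+1)N^{-5m}+4N^{-10m}\le N^{-2m}.$$

For Property 2, let $P'_\theta$ be the distribution of the windowed experiment with $\delta$ replaced by zero. Whenever $K_c(y)$ is defined by the sum above, (3) gives

$$K_c(y)=\mathbb E_\theta\big[\theta^c\,(P_\theta(y)-P'_\theta(y))\big].\tag4$$

For every path, the two likelihoods differ by at most $M$ factors from $[1-\delta,1+\delta]$. Therefore

$$|P_\theta(y)-P'_\theta(y)|\le\big((1-\delta)^{-M}-1\big)P_\theta(y)\le2M\delta\, P_\theta(y).$$

Averaging over $\theta$ completes the proof. ∎

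### A.5 Proof of Proposition 3.7

Call a skeleton *clean* if it has no irregular mark, at most $M$ active marks, and a mark in each of $W_0$ and $W_{r+1}$. It fails to be clean with probability at most $T\rho^2+(2r+8)\rho+3e^{-r}\le N^{-21}$.

Let $t_-$ be the last mark in $W_0$ and $t_+$ the first mark in $W_{r+1}$. For clean $S$, let $I^*$ consist of $t_-$, $t_+$ and all key slips, and put

$$C(S)=\mathbb E\Big[\prod_{t\in I^*}f_{k(t)}(X_t)\,\Big|\,S\Big].$$

Put $C(S)=0$ for other skeletons.

The statistic $\theta^{a(S)}\sigma^{I^*}C(S)$ is bounded by one and depends only on the first $T$ letters. Its mean under $P_\theta$ is $\mathbb E\,C(S)^2$. Its mean under $\bar P$ is $\mathbb E[C(S)^2\mathbf 1\{a(S)=0\}]\le3\cdot2^{-r}$. By Proposition 3.5, it suffices to prove

$$\mathbb E\,C(S)^2=\Omega(N^{-8}).\tag5$$

*Step 1: Removing the fast factors.* For an integer $s$, define the random variable

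$$G(s)=g(X_{t_-}+s)\,g(X_{t_+}+s)\prod_{\substack{t\text{ key mark}\\ \xi_{t-1}=\xi_t}}h_{k(t)}(X_t+s).$$

Set $G(s)=0$ if $t_-$ or $t_+$ does not exist.

Fix a clean skeleton. It determines $X_0,\dots,X_{T-1}$ up to the hidden bits. The product defining $C(S)$ equals

$$\delta^2\cos\frac{\pi X_{t_-}}2\,\cos\frac{\pi X_{t_+}}2\prod_{t\text{ key slip}}(-1)^{X_t}\cdot G(0).$$

Exactly one of the four values of $(b_{t_-},b_{t_+})$ makes both cosines nonzero. For this value, their product is $(-1)^{(X_{t_+}-X_{t_-})/2}$. By (2), changing the bit of a key slip reverses both this sign and the product of the factors $(-1)^{X_t}$. The remaining bits affect neither. Thus the total sign is determined by $S$.

Changing $(b_{t_-},b_{t_+})$ changes $G(0)$ by $O(M\kappa)$. Hence

$$|C(S)|=\delta^2\Big(\tfrac14\big|\mathbb E[G(0)\mid S]\big|+O(M\kappa)\Big).\tag6$$

*Step 2: A second path.* Let $H$ be the number of front slips and $Z$ the sum of their hidden bits. Let $Z'$ be a sum of $H$ fresh fair bits, and put $\Delta=2(Z'-Z)$.

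For clean $S$, draw a second path by resampling all hidden bits, using these fresh bits at the front slips. At each active mark, the second path is within $2M$ of $X_t+\Delta$. Its value of $G(0)$ is therefore within $2M^2\kappa$ of $G(\Delta)$. The two paths are independent given $S$, so squaring (6) and averaging yields

$$\mathbb E\,C(S)^2\ge\delta^4\Big(\tfrac1{16}\mathbb E[G(0)G(\Delta)]-O(M^2\kappa)\Big).\tag7$$

The error term absorbs the skeletons that are not clean. Note that $M^2\kappa=o(N^{-4})$.

*Step 3: Positivity.* The active marks are independent of the pair $(X,\Delta)$. Thus $\mathbb E[G(0)G(\Delta)\mid X,\Delta]$ is a product of two nonnegative factors from $W_0$ and $W_{r+1}$ and of factors

$$1-\rho+\rho\,h_k(X_t)\,h_k(X_t+\Delta)\ge0 .$$

This conditional expectation is therefore always nonnegative.

*Step 4: Small shifts.* A path visits each state twice in expectation. Outside the event in (1), the states visited during $W_k$ lie in a fixed interval of $3\ell$ integers. Lemma A.1 gives

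$$\mathbb E[1-G(0)^2]\le o(1)+\sum_{k=0}^{r+1}\sum_{t\in W_k}\rho\,\mathbb E[1-h_k(X_t)^2]\le o(1)+(r+2)\cdot6\rho\ell\cdot O(r^{-3})=o(1).$$

Call $X$ *good* if $\mathbb E[G(0)^2\mid X]\ge3/4$. By Markov's inequality, $X$ is good with probability $1-o(1)$. For good $X$ and $|\Delta|\le N^5$, the derivative bound gives

$$\mathbb E[G(0)G(\Delta)\mid X,\Delta]\ge\tfrac34-2r(r+2)\kappa N^5\ge\tfrac12 .$$

By Lemmas A.2 and A.3 and Chebyshev's inequality, the following hold together with probability at least $1/2$: the path is good, $N^{17}\le H\le N^{18}$, and $|Z-H/2|\le\sqrt H$. By the de Moivre–Laplace theorem [9], $Z'$ takes each integer value within $2\sqrt H$ of $H/2$ with probability $\Omega(H^{-1/2})$. On this event, we thus have $|\Delta|\le N^5$ with conditional probability $\Omega(N^{-4})$.

Together with Step 3, this shows $\mathbb E[G(0)G(\Delta)]=\Omega(N^{-4})$. Now (7) implies (5). ∎

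### A.6 Proof of Proposition 3.8

The sampler repeats the following trial until it accepts, and then returns $\operatorname{Ext}(y)$.

1. Read an example $(c,z)$.
2. Draw $a$ uniformly from the Hamming ball of radius $2m$ around $c$.
3. Draw $y$ from $\bar P$ conditioned on $a(S)=a$.
4. Accept with probability
$$\frac{2^rp(a)}6\Big(1+\frac{zV\,K_c(y)}{\eta\,\bar P(y)}\Big).$$

The last expression lies in $[0,1]$, because $2^rp(a)\le3$ and $2M\delta V/\eta\le1$.

*Distribution.* On noisy parity examples, a trial draws and accepts $y$ with probability

$$\sum_{c:\,|c\oplus a(S)|\le2m}\frac{1}{2^rV}\cdot\frac{\bar P(y)}{p(a(S))}\cdot\frac{2^rp(a(S))}6\Big(1+\frac{\theta^cV K_c(y)}{\bar P(y)}\Big)=\frac16\Big(\bar P(y)+\sum_c\theta^cK_c(y)\Big).$$

By Proposition 3.6, a trial accepts with probability at least $1/7$, and the accepted outcome is within distance $N^{-2m}$ of $P_\theta$. On null examples, the corresponding probability is exactly $\bar P(y)/6$. In both cases, Proposition 3.5 adds an error of at most $e^{-r}$.

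*Running time.* For Step 3, draw the marks and increments window by window. Redraw $W_k$ until its number of slips has parity $a_k$, which takes $O(1)$ attempts in expectation by Lemma A.3. Then draw a uniform secret and use it to generate the signs.

The value $p(a)$ is a product over windows. Each factor is computed by a dynamic program that stores the last few marks and increments and the current parity.

The forward algorithm expresses $P_\theta(y)$ and $P'_\theta(y)$ as entries of products of matrices of order $T+1$, one matrix per window. The matrix of $W_k$ depends on $\theta$ only through $\theta_k$. The averages that define $\bar P(y)$ and (4) can therefore be taken separately in each matrix. This takes time $N^{O(1)}$.

*Precision.* Round all values $f_k(u)$ toward zero to $N$ binary digits. All computations are then rational, and the proof of Property 2 in Proposition 3.6 still applies. For typical skeletons, each $C_I$ changes by at most $M2^{-N}$. The resulting error is at most $2^MN^{O(1)}2^{-N}$, so the total error is below $2N^{-2m}$. The same rounding in the templates changes $B_\theta$ by at most $N^{O(1)}2^{-N}$. We may therefore take the hard models to have rational parameters. ∎

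### A.7 Proof of Theorem 3.1

*Amplification.* Concatenate $R=N^{20}$ copies of the model for $B_\theta$. After each copy, insert two states that always emit $+$. The result is a linear HMM with $N\le n\le N^{78}$ states, four letters, and all self-loop probabilities $1/2$. Let $D_\theta$ be its distribution.

Let $\bar D$ be the distribution obtained when every copy uses its own uniform secret. It is generated by an HMM with at most $2n$ states, which stores the sign of the current segment. Hence $\bar D$ can be sampled and evaluated in polynomial time.

The word of one copy contains adjacent signs, or begins or ends with a sign, with probability at most $2(T+1)\rho^2+2\rho\le N^{-22}$. With probability $1-o(1)$, none of the $R$ words does. They can then be recovered by cutting at the runs of two or more plus signs.

By Proposition 3.7, some event has probabilities under $B_\theta$ and $\bar B$ that differ by at least $N^{-9}$. Apply Hoeffding's inequality to its frequency among the $R$ words. This gives

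$$d_{\rm TV}(D_\theta,\bar D)=1-o(1).\tag8$$

By Proposition 3.8, we can generate words within distance $2RN^{-2m}\le N^{-m}$ of $D_\theta$ from noisy parity examples. On null examples, the same procedure generates words within distance $N^{-m}$ of $\bar D$.

*The distinguisher.* Suppose that a learner with error $\varepsilon$ satisfies $\tau(n)\le N^{m-1}$. Run it on generated words and let $Q$ be its output. Put $\lambda=4/(1-\varepsilon)$ and

$$A=\{w:Q(w)>\lambda\bar D(w)\}.$$

If the learner or its evaluator exceeds its time bound, count the word as lying outside $A$. Use a constant number of fresh words to estimate the probability of $A$ under the generator and under $\bar D$. Choose this number so that, with probability $0.99$, both estimates are accurate to $(1-\varepsilon)/10$. Answer "parity" if the first estimate exceeds the second by more than $(1-\varepsilon)/4$.

On null examples, the two probabilities differ by at most $N^{-m}$, whatever $A$ is. The answer is then "parity" with probability at most $0.01$.

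On noisy parity examples, the generated words are jointly within distance $o(1)$ of independent words from $D_\theta$. The learner thus succeeds with probability at least $2/3-o(1)$. When it succeeds, we have $\bar D(A)\le1/\lambda$. Moreover, by (8),

$$D_\theta(A^c)\le\sum_w\big(D_\theta(w)-Q(w)\big)_++\lambda\sum_w\min\{D_\theta(w),\bar D(w)\}\le\varepsilon+o(1).$$

Therefore $D_\theta(A)-\bar D(A)\ge(1-\varepsilon)/2$, and the answer is "parity" with probability at least $0.66-o(1)$.

The expected time is $\tau(n)N^{O(1)}$. Stopping after a large constant multiple of this bound leaves an advantage above $1/2$. Thus the procedure solves LPN.

*Choice of $m$.* For the first claim, suppose that $\tau(n)\le n^C$ for an integer $C\ge1$, and take $m=78C+1$. Then $\tau(n)\le N^{m-1}$, and $N$ is polynomial in $r$. So LPN is solved in polynomial time.

For the second claim, take $m=\lfloor r^{\nu/3}\rfloor$. Then $\log n=\Theta(m\log r)$ and $m=\Theta(\log n/\log\log n)$. A learner with time $n^{o(\log n/\log\log n)}$ satisfies $\tau(n)\le N^{m-1}$ for large $r$. It solves LPN in time

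$$N^{O(m)}=2^{O(r^{2\nu/3}\log r)}<2^{r^\nu}.\qquad∎$$

### A.8 Proof of Theorem 3.2

We follow the orthogonality argument for parities [3, 14]. Take $m=\lfloor r^{1/3}\rfloor$ and $n=T+1$, so that $N^m=n^{\Theta(\log n/\log\log n)}$.

For a query $\psi$, put $\tilde\psi(y)=\mathbb E\,\psi(\operatorname{Ext}(y))$. By Propositions 3.5 and 3.6,

$$\Big|\mathbb E_{B_\theta}\psi-\mathbb E_{\bar B}\psi-\sum_c\theta^c\sum_yK_c(y)\tilde\psi(y)\Big|\le N^{-2m}+4e^{-r}\le\tfrac12N^{-m}.$$

Proposition 3.6 and Lemma A.3 give $\|K_c\|_1\le3V2^{-r}$. By Parseval's identity, the double sum has mean square at most $9V^22^{-r}$ over $\theta$. Hence, for each fixed query,

$$\Pr_\theta\big[\,|\mathbb E_{B_\theta}\psi-\mathbb E_{\bar B}\psi|>N^{-m}\big]\le36V^2N^{2m}2^{-r}\le2^{-r/2}.\tag9$$

Consider an algorithm with at most $N^m$ queries of tolerance at least $N^{-m}$. Fix its random choices and answer each query by its mean under $\bar B$. Let $Q$ be the output and $A=\{w:Q(w)>\bar B(w)\}$.

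Apply (9) to the queries and to the indicator of $A$. For all but an $o(1)$ fraction of the secrets, all answers are valid for $B_\theta$, and $B_\theta(A)-\bar B(A)\le N^{-m}$. For such a secret, $d_{\rm TV}(Q,B_\theta)\le1/n$ is impossible, since Proposition 3.7 would give

$$B_\theta(A)-\bar B(A)\ge d_{\rm TV}(Q,\bar B)-\frac1n\ge N^{-9}-\frac2n>N^{-m}.$$

Averaging over the random choices gives a secret on which the algorithm succeeds with probability $o(1)$. ∎
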